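# Consistent estimation of buried spikes from the sample eigenvalues alone in high-dimensional settings

Claude

*Autonomous unpublished manuscript*

**Abstract**

The noise-reduction estimator of Yata and Aoshima is a function of the sample eigenvalues. It can fail for multivariate $t$ data, where their cross-data-matrix estimator, which is not such a function, succeeds. We ask whether the sample eigenvalues have lost the information. For scale mixtures, a dominant spike of size $o\{\operatorname{tr}(\Sigma)/n\}$ has no first-order effect on any sample eigenvalue. We show that it can nevertheless be estimated consistently from the sample eigenvalues whenever it is of larger order than $\operatorname{tr}(\Sigma)/n^2$. The estimator measures the repulsion between the closest eigenvalues and does not use the mixing distribution. We also show that the threshold is exact: at or below the order $\operatorname{tr}(\Sigma)/n^2$, no function of the sample eigenvalues is consistent.

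*Keywords:* Elliptical distribution; HDLSS; Level repulsion; Noise-reduction methodology; Power spiked model.

## 1. Introduction

For high-dimension, low-sample-size (HDLSS) data, the sample eigenvalues can be very poor estimates of the population eigenvalues; see Jung and Marron [7]. Yata and Aoshima proposed two remedies, the noise-reduction (NR) methodology [14] and the cross-data-matrix (CDM) methodology [13], and compared them under the power spiked model in [15]. Nakayama [10] recently studied both for sub-Gaussian data. The theory of the NR method requires the norm of the noise to concentrate, which is condition (C-i) of [15]. The CDM method does not require it, and the simulations with multivariate $t$ data in [15] display the difference.

The two methods also differ in their input. The NR method reads only the sample eigenvalues, whereas the CDM method returns to the data. It is therefore natural to ask whether *any* function of the sample eigenvalues remains consistent when the norm of the noise does not concentrate.

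Earlier results suggest that a spike must produce an outlying eigenvalue to be estimable in this way. For Gaussian data with white noise and dimension proportional to sample size, Onatski et al. [11] showed that the eigenvalues cannot even detect a subcritical spike consistently. Dobriban [3] studied tests for weak spikes based on linear statistics of the whole spectrum. For elliptical data with unbounded radii, Ding et al. [2] and Hu et al. [6] showed that the largest noise eigenvalues follow the largest radii, and they treated spikes that stand above those eigenvalues. We show that, for HDLSS scale mixtures, consistent estimation remains possible for spikes almost $n$ times smaller than a typical noise eigenvalue, and no further. We know of no earlier result of either kind.

Let $X=[x_1,\dots,x_n]$ be a $d\times n$ data matrix with i.i.d. columns
$$x_i=R_iw_i. \tag{1}$$
Here $w_i$ has mean zero and covariance matrix $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The scale $R_i>0$ is independent of $w_i$, its law does not depend on $d$, and $E(R_i^2)=1$. Thus $x_i$ also has covariance matrix $\Sigma$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of $S_D=n^{-1}X^TX$. All limits are taken as $d\to\infty$ and $n\to\infty$. The following assumptions are in force throughout.

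**(M-i)** For a known constant $M\ge1$, $\operatorname{Var}(\|w_1\|^2)\le M\operatorname{tr}(\Sigma^2)$ and $E\{(w_1^Tw_2)^4\}\le M\operatorname{tr}(\Sigma^2)^2$.

**(M-ii)** $E(R_1^{-2})<\infty$, and both $\log R_1^2$ and $R_1^{-2}$ have densities that are Lipschitz on $\mathbb R$.

**Remark 1.** (M-i) holds with $M=9$ when $w_i$ is Gaussian. It also holds when $w_i$ follows the factor model (A-i) of [15]; see the proof of Lemma 1 there. The multivariate $t$ distribution with $\nu\ge4$ degrees of freedom satisfies (M-i) and (M-ii).

Section 2 describes the regime in which the spikes are buried. Section 3 gives the asymptotic behavior of clusters of sample eigenvalues, and Section 4 turns it into consistent estimators. Section 5 shows that the threshold is exact. All proofs are in the Appendix.

## 2. Buried spikes

Let $\Sigma_{(2)}$ be the part of $\Sigma$ belonging to $\lambda_{m+1},\dots,\lambda_d$, where $m$ is fixed. The basic case of the power spiked model is
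$$\operatorname{tr}(\Sigma_{(2)}^2)/\lambda_1^2\to0, \tag{2}$$
which is (B-i) of [15] for the first eigenvalue. Under (2), if the standardized principal component scores have bounded fourth moments, the CDM estimator of $\lambda_1$ is consistent however slowly $n$ grows [15, Theorem 5.1]. The NR estimator is $\acute\lambda_1=\hat\lambda_1-\{\operatorname{tr}(S_D)-\hat\lambda_1\}/(n-1)$.

Our results are governed by
$$\omega=\frac{\operatorname{tr}(\Sigma^2)^{1/2}}{\operatorname{tr}(\Sigma)}.$$
Under (2), $\omega$ is of the order of $\lambda_1/\operatorname{tr}(\Sigma)$. We say that the spikes are *buried* if $n\omega\to0$. The reason is the following simple variant of the geometric representations in [14]. Let $R_{(1)}\ge\dots\ge R_{(n)}$ be the ordered scales.

**Proposition 2.1.** *If $n\omega\to0$, then*
$$\max_{i\le n}\Big|\frac{n\hat\lambda_i}{\operatorname{tr}(\Sigma)R_{(i)}^2}-1\Big|=O_p(n\omega),\qquad \frac{\operatorname{tr}(S_D)}{\operatorname{tr}(\Sigma)}=1+o_p(1),$$
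*and $\acute\lambda_1/\lambda_1\to\infty$ in probability.*

To first order, the scree plot then displays only the trace and the scales.

## 3. Asymptotic properties of clusters of sample eigenvalues

As motivation, consider two observations whose log squared norms differ by a small amount $\Delta$, and put $g=w_1^Tw_2/\operatorname{tr}(\Sigma)$. The log eigenvalues of their Gram matrix differ by approximately $(\Delta^2+4g^2)^{1/2}$. Since $E(g^2)=\omega^2$, gaps of order $\omega$ are depleted. Among $n$ observations, the number of pairs with $|\Delta|\le\omega$ is of order $n^2\omega$. One may hope to observe the depletion when this number diverges.

Let $\varphi_0$ be the standard normal density and let $\varphi_1(x)=x\varphi_0(x)$. For $k\ge2$, $r\in\{0,1\}$ and $\beta>0$, define
$$T_{k,r}(\beta)=\binom nk^{-1}\sum_{i_1<\dots<i_k}\int_{\mathbb R}\prod_{s=1}^k\frac1\beta\,\varphi_r\Big(\frac{\log\hat\lambda_{i_s}-u}{\beta}\Big)du,\qquad 
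\hat F_{k,r}(\beta)=\frac{T_{k,r}(\beta)}{T_{k,0}(1/n)}.$$
For example, $T_{2,0}(\beta)$ is the average over pairs of
$$(2\sqrt\pi\beta)^{-1}\exp\{-\log^2(\hat\lambda_i/\hat\lambda_j)/(4\beta^2)\}.$$
Here and below, a statistic may be given any value on an event of vanishing probability on which it is undefined.

Let $G_k$ be the $k\times k$ matrix with zero diagonal and off-diagonal entries $w_i^Tw_j/\operatorname{tr}(\Sigma)$. With $\|\cdot\|_F$ denoting the Frobenius norm, put
$$F_{k,r}(\beta)=E\Big[\det(G_k/\beta)^r\exp\{-\|G_k\|_F^2/(2\beta^2)\}\Big].$$
In particular, $F_{2,0}(\beta)=E\exp(-g^2/\beta^2)$. Finally, let
$$\mathcal B=\{2^{-j}/n:\ j=0,1,\dots\},\qquad \delta_k=\max\{n\omega,\ 1/(n^k\omega^{k-1})\}.$$

**Theorem 3.1.** *Fix $k\ge2$ and assume $\delta_k\to0$. Then, for $r=0,1$,*
$$\max_{\beta\in\mathcal B,\ \beta\ge\omega}|\hat F_{k,r}(\beta)-F_{k,r}(\beta)|=O_p(\delta_k^{1/4}).$$

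The function $F_{k,r}$ does not involve the law of $R_i$. The unknown order of $\omega$ can also be read from the eigenvalues. Let $\hat\beta$ be the largest $\beta\in\mathcal B$ with $\hat F_{2,0}(\beta)\le1-1/(16M)$.

**Corollary 3.1.** *If $n\omega\to0$ and $n^2\omega\to\infty$, then $P(M^{1/2}\omega\le\hat\beta\le6M^{1/2}\omega)\to1$.*

**Remark 2.** Level repulsion in almost diagonal random matrices is a classical subject in physics. See Rosenzweig and Porter [12], Bogomolny et al. [1] for rank-one perturbations, and Yevtushenko and Kravtsov [16] for an expansion in the number of interacting levels. Our proof builds on the determinant estimate of Minami [9] and Graf and Vaghi [4]. The additional work is to obtain a law of large numbers for one realization, below the mean spacing, with strongly dependent off-diagonal entries.

## 4. Consistent estimation from the sample eigenvalues

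### 4.1. In case of Gaussian $w_i$

This case includes the multivariate $t$ distributions. For $1\ge\theta_1\ge\dots\ge\theta_d\ge0$ and a standard normal variable $\xi$, let
$$L_\theta(\beta)=E\prod_{j}(1+2\xi^2\theta_j^2/\beta^2)^{-1/2}.$$
Let $\hat\theta$ be a measurable minimizer of $\max_{\beta\in\mathcal B,\ \beta\ge\hat\beta}|\hat F_{2,0}(\beta)-L_\theta(\beta)|$, and define
$$\check\lambda_j=\hat\theta_j\operatorname{tr}(S_D).$$

**Theorem 4.1.** *Assume that $w_i$ is Gaussian, $n\omega\to0$ and $n^2\omega\to\infty$. Then*
$$\max_{j\le d}|\check\lambda_j-\lambda_j|=o_p\{\operatorname{tr}(\Sigma^2)^{1/2}\}.$$
*In particular, under (2), $\check\lambda_j/\lambda_j=1+o_p(1)$ for every $j$ with $\liminf\lambda_j/\lambda_1>0$.*

Neither the number of spikes nor any separation between them is needed.

### 4.2. In case of general $w_i$

Fix $k\ge2$. Let $\hat\delta=\max\{n\hat\beta,1/(n^k\hat\beta^{k-1})\}$, and let $\tilde\beta$ be the largest element of $\mathcal B$ not exceeding $\hat\beta\log(e+1/\hat\delta)$. Put
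$$\hat D_j=\{\tilde\beta\operatorname{tr}(S_D)\}^j\hat F_{j,1}(\tilde\beta),\qquad j=2,\dots,k,$$
and define $\hat\tau_2,\dots,\hat\tau_k$ by the formal expansion
$$\log\Big(1+\sum_{j=2}^k\frac{\hat D_jz^j}{j!}\Big)=\sum_{j=2}^k\frac{(-1)^{j-1}\hat\tau_jz^j}{j}+O(z^{k+1}). \tag{3}$$
Thus $\hat\tau_2=-\hat D_2$ and $\hat\tau_3=\hat D_3/2$.

**Theorem 4.2.** *If $n\omega\to0$ and $n^k\omega^{k-1}\to\infty$, then*
$$\hat\tau_j=\operatorname{tr}(\Sigma^j)+o_p\{\operatorname{tr}(\Sigma^2)^{j/2}\},\qquad j=2,\dots,k.$$

Take $k=m+1$, and let $(\bar\lambda_1,\dots,\bar\lambda_m)$ minimize $\max_{2\le j\le m+1}|\sum_{i\le m}y_i^j-\hat\tau_j|^{1/j}$ over $y_1\ge\dots\ge y_m\ge0$.

**Corollary 4.1.** *Assume (2), $n\omega\to0$ and $n^{m+1}\omega^m\to\infty$. Then $\max_{j\le m}|\bar\lambda_j-\lambda_j|=o_p(\lambda_1)$.*

For a single spike the condition is again $n^2\omega\to\infty$, whatever the distribution of $w_i$.

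**Remark 3.** In general the law of $|g|$ does not determine $\lambda_1$, which is why larger clusters are used. Choose one of $e_1+e_2$, $e_2+e_3$, $e_3+\sigma e_1$ in $\mathbb R^3$ uniformly and give it a random sign. The absolute inner product of two copies has the same law for $\sigma=1$ and $\sigma=-1$. The covariance eigenvalues are $(4/3,1/3,1/3)$ and $(1,1,0)$, respectively. We have not proved that the condition in Corollary 4.1 is necessary when $m\ge2$.

## 5. Exactness of the threshold

Let $\mathbb P$ be the law of $(\hat\lambda_1,\dots,\hat\lambda_n)$, and let $\mathbb Q$ be the law of $n^{-1}\operatorname{tr}(\Sigma)(R_{(1)}^2,\dots,R_{(n)}^2)$. We write TV for total variation distance.

**Theorem 5.1.**

*(i) If $n^2\omega\to0$, then $\mathrm{TV}(\mathbb P,\mathbb Q)\to0$.*

*(ii) Let $\mathbb P$ and $\mathbb P'$ arise from two models (1) with the same law of $R_i$ and the same $\operatorname{tr}(\Sigma)$. If $n^2\omega=O(1)$ in both, then $\limsup\mathrm{TV}(\mathbb P,\mathbb P')<1$.*

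In case (i), the sample eigenvalues asymptotically carry no information about $\Sigma$ beyond its trace. In case (ii), no function of them is consistent for $\lambda_1$ in both models if the ratio of the two values of $\lambda_1$ stays away from one. This is so even when the trace and the law of $R_i$ are known.

**Corollary 5.1.** *Let the data be multivariate $t$ with fixed $\nu>4$. Let $\operatorname{tr}(\Sigma)=d$, $\lambda_1=ad^\alpha$ and $\lambda_2=\dots=\lambda_d$, where $\alpha\in(1/2,1)$. Assume $n=o(d^{1-\alpha})$. There is a function of the sample eigenvalues whose ratio to $\lambda_1$ tends to one in probability for every fixed $a>0$ if and only if*
$$n/d^{(1-\alpha)/2}\to\infty.$$

For example, take $\alpha=4/5$, the leading exponent in the simulations of [15]. Condition (C-i) of [15] requires $n\gg d^{2/5}$, and the NR estimator is inconsistent when $n\ll d^{1/5}$. Within the latter range, the sample eigenvalues suffice exactly when $n\gg d^{1/10}$. The CDM estimator needs only $n\to\infty$. Hence the NR estimator discards usable information, but no correction of the sample eigenvalues can match the CDM method.

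**Remark 4.** The results concern the information in the eigenvalues. When the data are available, the CDM method remains preferable. The mean is taken to be known, and we make no claim about the centered sample covariance matrix. Nor do we claim ratio consistency for eigenvalues of smaller order than $\operatorname{tr}(\Sigma^2)^{1/2}$.

## Appendix A.

We rescale so that $\operatorname{tr}(\Sigma)=1$ and write $\varepsilon=n\omega$. Let $t_i=\log R_i^2$, with density $f$, and $v_i=R_i^{-2}$, with density $f_v$. Both densities are bounded, being Lipschitz, and $vf_v(v)=f(-\log v)$ for $v>0$. Put
$$Y=[w_1,\dots,w_n],\quad W=Y^TY,\quad q_i=W_{ii},\quad V=\operatorname{diag}(v_i),\quad H=nS_D=V^{-1/2}WV^{-1/2}.$$
Let $\Gamma$ have zero diagonal and off-diagonal entries $W_{ij}/(q_iq_j)^{1/2}$. The statistic $T_{k,r}$ is scale invariant, so it may be computed from $H$. By (M-i),
$$E\|W-I_n\|_F^2\le(n^2+Mn)\omega^2. \tag{A.1}$$
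Thus $\mathcal E=\{\|W-I_n\|_F\le1/2\}$ has probability $1-O(\varepsilon^2)$. On $\mathcal E$, the matrix $H$ is positive definite.

For $J\subset\{1,\dots,n\}$, the subscript $J$ denotes a principal submatrix, or the corresponding columns of $Y$. We write $\|\cdot\|$ for the operator norm and $\preceq$ for the order of quadratic forms. Constants $C$ depend only on $k$, $M$ and the law of $R_i$.

**Lemma 1.** *Let $|J|=k$, $\operatorname{Im}\zeta>0$ and $K=(I_d-\zeta\sum_{i\notin J}x_ix_i^T)^{-1}$. Then*
$$E\min\{1,\ \|Y_J^T(K-I_d)Y_J\|/\omega\}\le C(|\zeta|\varepsilon)^{1/2}.$$

*Proof of Lemma 1.* First, uniformly in $a\in\mathbb C$ and $s>0$,
$$P(|v_1-a|<s)\le Cs,\qquad \big|E[(v_1-a)^{-1}1\{|v_1-a|\ge s\}]\big|\le C. \tag{A.2}$$
The first bound is immediate. In the second, the imaginary part is at most $\pi\|f_v\|_\infty$ in modulus. The real part of the integrand is odd about $\operatorname{Re}a$ and bounded by $1/|v-\operatorname{Re}a|$. On $|v-\operatorname{Re}a|\le1$ we may therefore replace $f_v(v)$ by $f_v(v)-f_v(\operatorname{Re}a)$ and use the Lipschitz property. The remaining region contributes at most one.

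Number the observations outside $J$ as $1,\dots,n-k$. Let $\mathcal F_j$ be generated by $Y_J$ and $(w_i,v_i)_{i\le j}$. Put
$$K_j=\Big(I_d-\zeta\sum_{i\le j}x_ix_i^T\Big)^{-1},\qquad B=[\Sigma^{1/2},Y_J],\qquad Z_j=B^T(K_j-I_d)B.$$
The Sherman–Morrison formula gives
$$Z_j-Z_{j-1}=\frac{\zeta y_jy_j^T}{v_j-a_j},\qquad y_j=B^TK_{j-1}w_j,\quad a_j=\zeta w_j^TK_{j-1}w_j.$$
Fix $0<h\le\omega$, and let $\tau$ be the first $j$ with $\|Z_j\|_F>h$. Put $\Xi_j=(Z_j-Z_{j-1})1\{j\le\tau\}$ and $\mu_j=|\zeta|\|y_j\|^21\{j\le\tau\}$, so that $\|\Xi_j\|_F=\mu_j/|v_j-a_j|$.

The matrix $B^T(K_{j-1}-I_d)\Sigma^{1/2}$ is a submatrix of $Z_{j-1}$. Hence, on $\{j\le\tau\}$,
$$E(\|y_j\|^2\mid\mathcal F_{j-1})=\|B^TK_{j-1}\Sigma^{1/2}\|_F^2\le2\|B^T\Sigma^{1/2}\|_F^2+2\omega^2.$$
Since $E\|B^T\Sigma^{1/2}\|_F^2=(k+1)\omega^2$, we get $\sum_jE\mu_j\le C|\zeta|n\omega^2$.

Let $\Xi_j'=\Xi_j1\{\|\Xi_j\|_F\le h\}$. Conditionally on $\mathcal F_{j-1}$ and $w_j$, (A.2) yields
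$$P(\|\Xi_j\|_F>h)\le C\mu_j/h,\qquad \|E\Xi_j'\|_F\le C\mu_j,\qquad E\|\Xi_j'\|_F^2\le C\mu_jh.$$
If $\tau\le n-k$, then either some $\Xi_j\ne\Xi_j'$, or the sum of the conditional means of the $\Xi_j'$ exceeds $h/2$ in norm, or the remaining martingale does. The inequalities of Markov and Chebyshev give
$$P(\|Z_{n-k}\|_F>h)\le C|\zeta|\varepsilon\,\omega/h.$$
The matrix in the lemma is a submatrix of $Z_{n-k}$. Integrating over $h/\omega\in(0,1)$ and using $\min(1,x)\le x^{1/2}$ completes the proof. □

The next lemma is a form of the estimate in [4, 9]. We prove it because we need the particular submatrix on the right.

**Lemma 2.** *Let $A$ be a complex symmetric $k\times k$ matrix with $\operatorname{Im}A$ positive definite, and let $A'$ be its leading block of order $k-1$. Put $\Phi_A(v)=\det\operatorname{Im}\{\operatorname{diag}(v)-A\}^{-1}$, with the value one for an empty matrix. Then*
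$$\int_{\mathbb R}\Phi_A(v)\,dv_k\le\pi\Phi_{A'}(v_1,\dots,v_{k-1}).$$

*Proof of Lemma 2.* Let $N=\operatorname{diag}(v)-A$, with leading block $N'$. We have
$$\operatorname{Im}N^{-1}=(N^{-1})^*(\operatorname{Im}A)N^{-1}, \tag{A.3}$$
so $\Phi_A=\det(\operatorname{Im}A)/|\det N|^2$. The Schur complement gives $\det N=(v_k-a)\det N'$, with $a$ independent of $v_k$. It also gives a vector $y$ with $y_k=1$ and $Ny=(0,\dots,0,v_k-a)^T$. Taking the imaginary part of $y^*Ny$, we obtain
$$\operatorname{Im}a=y^*(\operatorname{Im}A)y\ge\det(\operatorname{Im}A)/\det(\operatorname{Im}A').$$
Now use $\int|v_k-a|^{-2}dv_k=\pi/\operatorname{Im}a$. □

In Lemmas 3 and 4, $n$ is large and $n^{-2}\le\omega\le\beta\le1/n$. Let $\psi(x)=\beta^{-1}\varphi_r(x/\beta)$, applied to symmetric matrices through their eigenvalues. For $|J|=k$, define
$$h_J=1\{\|W_J-I_k\|_F\le1/2\}\int\det\psi(\log H_J-uI_k)\,du,\qquad U=\binom nk^{-1}\sum_Jh_J.$$
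Here $\log H_J$ is the logarithm of the submatrix $H_J$, so $U$ is a U-statistic.

**Lemma 3.** $E\{1_{\mathcal E}|T_{k,r}(\beta)-U|\}\le C\varepsilon^{1/3}$.

*Proof of Lemma 3.* We work on $\mathcal E$, which does not depend on $V$. Take $J=\{1,\dots,k\}$ and put
$$Q(u)=[\psi(\log H-uI_n)]_J,\qquad Q^0(u)=\psi(\log H_J-uI_k).$$
The $k$th elementary symmetric function of the eigenvalues of a matrix is the sum of its principal minors of order $k$. By exchangeability, it therefore suffices to prove
$$E\,1_{\mathcal E}\int|\det Q(u)-\det Q^0(u)|\,du\le C\varepsilon^{1/3}. \tag{A.4}$$

*Step 1: resolvents.* For $\eta\in\{\beta,2\beta\}$, let
$$p_\eta(x)=\frac{\sin\eta}{2(\cosh x-\cos\eta)},\qquad\zeta=e^{-u+i\eta}.$$
Then $p_\eta(\log\mu-u)=\operatorname{Im}(1-\zeta\mu)^{-1}$ for $\mu>0$. Also $(I_n-\zeta H)^{-1}=V^{1/2}(V-\zeta W)^{-1}V^{1/2}$. The Schur and Woodbury formulas give
$$P(u,\eta):=[p_\eta(\log H-uI_n)]_J=V_J^{1/2}\operatorname{Im}(V_J-A)^{-1}V_J^{1/2},\qquad A=\zeta Y_J^TKY_J,$$
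with $K$ as in Lemma 1. The matrix $P^0(u,\eta)=p_\eta(\log H_J-uI_k)$ has the same form with $A^0=\zeta W_J$. Both $A$ and $A^0$ have positive definite imaginary parts, because $\operatorname{Im}\{\zeta/(1-\zeta\mu)\}>0$ for real $\mu$ and $Y_J$ has full rank. Neither depends on $V_J$. By Lemma 1,
$$\delta(u,\eta):=\min\{1,\|A-A^0\|/(|\zeta|\omega)\}\quad\text{satisfies}\quad E\delta(u,\eta)\le C(\varepsilon e^{-u})^{1/2}.$$

The eigenvalues of $\operatorname{Im}A^0$ lie between $|\zeta|\eta/4$ and $3|\zeta|\eta/2$. Hence $\|(V_J-A^0)^{-1}\|\le4/(|\zeta|\eta)$. If $\delta\le1/8$, then, since $\eta\ge\omega$,
$$(V_J-A)^{-1}=\{I_k+O(\delta)\}(V_J-A^0)^{-1},\qquad \operatorname{Im}A=\operatorname{Im}A^0+O(\delta|\zeta|\eta).$$
By (A.3), this gives $\pm(P-P^0)\preceq C\delta P^0$. As $P$ and $P^0$ are positive definite, we have for every value of $\delta$
$$\pm(P-P^0)\preceq C\delta\,(P+P^0). \tag{A.5}$$

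*Step 2: passage to $\psi$.* The Fourier transform of $p_\eta$ at $\xi$ is $\pi\sinh\{(\pi-\eta)\xi\}/\sinh(\pi\xi)$. Moreover,
$$2\cosh(\beta\xi)\sinh\{(\pi-\beta)\xi\}-\sinh\{(\pi-2\beta)\xi\}=\sinh(\pi\xi).$$
Comparing Fourier transforms, we obtain
$$\psi(x)=\sum_{\kappa=1}^2\int\nu_\kappa(s)p_{\kappa\beta}(x-\beta s)\,ds,\qquad \nu_1(s)=\frac2\pi\operatorname{Re}\varphi_r(s+i),\quad\nu_2(s)=-\frac{\varphi_r(s)}\pi.$$
Both $\nu_\kappa$ have Gaussian tails. From $p_{2\beta}\le2p_\beta$ and $|(\log p_\beta)'|\le1/\sin\beta$ we get
$$p_{\kappa\beta}(x-\beta s)\le2e^{2|s|}p_\beta(x).$$
From now on write $P=P(u,\beta)$ and $P^0=P^0(u,\beta)$. The last two displays and (A.5) imply
$$\pm Q\preceq CP,\qquad\pm Q^0\preceq CP^0,\qquad\pm(Q-Q^0)\preceq C\bar\delta\,(P+P^0),$$
where
$$\bar\delta=\delta(u,\beta)+\sum_\kappa\int|\nu_\kappa(s)|e^{2|s|}\delta(u+\beta s,\kappa\beta)\,ds.$$
This variable does not depend on $V_J$, and $E\bar\delta\le C(\varepsilon e^{-u})^{1/2}$. It follows that
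$$|\det Q-\det Q^0|\le C\min(1,\bar\delta)(\det P+\det P^0). \tag{A.6}$$
Indeed, if $\bar\delta$ is below a small constant, then $P\preceq2P^0$. After multiplication on both sides by $(P^0)^{-1/2}$, the matrices $Q$ and $Q^0$ are then bounded and differ by $O(\bar\delta)$. Otherwise we use $|\det Q|\le C\det P$ and $|\det Q^0|\le C\det P^0$.

*Step 3: integration.* We have $\det P=v_1\cdots v_k\Phi_A(v)$ and $vf_v(v)\le\|f\|_\infty$. Let $E_J$ denote expectation over $V_J$ only. Lemma 2 gives
$$E_J\det P\le CE_JP_1(u)\le C,\qquad P_1(u)=v_1\operatorname{Im}(v_1-A_{11})^{-1}. \tag{A.7}$$
The same holds for $P^0$, with $P_1^0(u)=p_\beta(t_1+\log q_1-u)$. Put $u_0=\frac13\log\varepsilon$. By (A.6) and (A.7), the range $u\ge u_0$ contributes at most $C(\varepsilon e^{-u_0})^{1/2}=C\varepsilon^{1/3}$ to (A.4).

The range $u<u_0$ contributes at most $CE1_{\mathcal E}\int_{-\infty}^{u_0}(P_1+P_1^0)\,du$. Since $Ee^{-t_1}<\infty$, $|\log q_1|\le1$ and $\beta\le\varepsilon$,
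$$E1_{\mathcal E}\int_{-\infty}^{u_0}P_1^0\,du\le\pi\Pr(t_1<u_0+2)+\int_1^\infty p_\beta(x)\,dx\le C\varepsilon^{1/3}.$$
Next, $P_1(u)$ is the first diagonal entry of $p_\beta(\log H'-uI)$, where $H'$ is the Gram matrix of $x_1,x_{k+1},\dots,x_n$. So $P_1$ and $P_1^0$ both integrate to $\pi-\beta$ over $\mathbb R$, and
$$\int_{-\infty}^{u_0}P_1\,du\le\int_{-\infty}^{u_0}P_1^0\,du+\int_{u_0}^\infty|P_1-P_1^0|\,du.$$
The proof of (A.5), applied to $A_{11}$ and $A_{11}^0$, gives $|P_1-P_1^0|\le C\delta(u,\beta)(P_1+P_1^0)$. By (A.7), the last integral has expectation at most $C\varepsilon^{1/3}$ on $\mathcal E$. This proves (A.4). □

**Lemma 4.** *With $c_k=\int f^k$, we have $E|U-c_kF_{k,r}(\beta)|\le C(n^k\beta^{k-1})^{-1/2}$.*

*Proof of Lemma 4.* For a real symmetric $k\times k$ matrix $B$, put
$$\Psi(B)=\det\varphi_r(B)=(2\pi)^{-k/2}\det(B)^re^{-\|B\|_F^2/2}.$$
This function is Lipschitz, and $|\Psi(B)|\le Ce^{-\|B\|^2/4}$. Let $z_i=t_i+\log q_i$. The diagonal entries $e^{z_i}$ of $H_J$ lie between its extreme eigenvalues, so
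$$\|\log H_J-uI_k\|\ge\max_{i\in J}|z_i-u|. \tag{A.8}$$
Consequently
$$|h_J|\le C\beta^{1-k}\exp\{-\max_{i,j\in J}(z_i-z_j)^2/(16\beta^2)\}.$$
Given $W$, the $z_i$ with $q_i>0$ are independent with densities bounded by $\|f\|_\infty$. If $|J\cap J'|=s\ge1$, it follows that
$$E|h_Jh_{J'}|\le C\beta^{2-2k}\beta^{2k-s-1}=C\beta^{1-s}.$$
Such pairs $(J,J')$ form a fraction $O(n^{-s})$ of all pairs, and disjoint sets give independent terms. As $n\beta\le1$, we obtain $\operatorname{Var}(U)\le C/(n^k\beta^{k-1})$.

For the mean, take $J=\{1,\dots,k\}$ and $\Delta=\|W_J-I_k\|_F$. Then $E\Delta^2\le C\omega^2\le C\beta^2$. On $\{\Delta\le1/2\}$, substitute $z_i=u+\beta y_i$ and write $D=\operatorname{diag}(y)$. This gives
$$E(h_J\mid W)=\int_{\mathbb R^k}\Psi(B(y))\Big\{\int\prod_{i\le k}f(u+\beta y_i-\log q_i)\,du\Big\}dy,$$
where $B(y)=\beta^{-1}\log\{e^{\beta D/2}(I_k+\Gamma_J)e^{\beta D/2}\}$. Since $f$ is a Lipschitz density and $k\ge2$, the inner integral is bounded and equals $c_k+O(\beta|y|_\infty+\Delta)$.

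For $|y|_\infty\le\log n$, the matrix under the logarithm has its spectrum in a fixed compact subset of $(0,\infty)$. Also $\Gamma_J=G_k+O(\Delta^2)$. Taylor expansion therefore yields
$$B(y)=D+G_k/\beta+O(\beta\log^2n+\Delta^2/\beta).$$
For $|y|_\infty>\log n$, both $\Psi(B(y))$ and $\Psi(D+G_k/\beta)$ are $O(e^{-|y|_\infty^2/4})$, the former by (A.8). Finally, $G_k$ has zero diagonal, and the determinant is affine in each $y_i$. Hence
$$\int\Psi(D+G_k/\beta)\,dy=\det(G_k/\beta)^re^{-\|G_k\|_F^2/(2\beta^2)}.$$
This is bounded, and $P(\Delta>1/2)\le C\beta^2$. Altogether,
$$EU=c_kF_{k,r}(\beta)+O(n^{-1}\log^{k+2}n).$$
The error is $O(n^{-1/2})$, and $n^{-1/2}\le(n^k\beta^{k-1})^{-1/2}$. □

The last lemma solves an inverse eigenvalue problem. The use of a fixed point theorem for such problems is classical; see Hadeler [5].

**Lemma 5.** *Let $0<\gamma\le1$. Let $y\in\mathbb R^n$ satisfy $|y_i-y_j|\ge\gamma$ for $i\ne j$, and put $\rho_{ij}=\min(|y_i-y_j|,1)$. Suppose that, for every $i$,*
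$$a_i:=\sum_{j,l\ne i}\frac{\Gamma_{jl}^2}{\rho_{ij}\rho_{il}}\le\frac1{64},\qquad b_i:=\sum_{j\ne i}\frac{\Gamma_{ij}^2}{\rho_{ij}}\le\frac\gamma{64}. \tag{A.9}$$
*Then there is $z$ with $|z-y|_\infty\le\gamma/4$ such that $\operatorname{diag}(e^{z_j/2})(I_n+\Gamma)\operatorname{diag}(e^{z_j/2})$ has eigenvalues $e^{y_1},\dots,e^{y_n}$.*

*Proof of Lemma 5.* The number $e^{y_i}$ is an eigenvalue exactly when $\Gamma+\operatorname{diag}_j(1-e^{y_i-z_j})$ is singular. Let $N_i(z)$ be this matrix with row and column $i$ deleted. Let $g_i$ be column $i$ of $\Gamma$ with entry $i$ deleted.

On the cube $|z-y|_\infty\le\gamma/4$ we have $|1-e^{y_i-z_j}|\ge\rho_{ij}/4$ for $j\ne i$. Rescale $N_i(z)$ symmetrically so that its diagonal entries become $\pm1$. Its off-diagonal part then has norm at most $4a_i^{1/2}\le1/2$. So $N_i(z)$ is invertible, and
$$\sigma_i(z):=g_i^TN_i(z)^{-1}g_i\quad\text{satisfies}\quad|\sigma_i(z)|\le8b_i\le\gamma/8.$$
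By the Schur complement, the required singularity is equivalent to $z_i=y_i-\log\{1-\sigma_i(z)\}$. The right sides define a continuous map of the cube into itself. Brouwer's theorem gives a solution. □

*Proof of Proposition 2.1.* With $\eta=\|W-I_n\|$ we have $(1-\eta)V^{-1}\preceq H\preceq(1+\eta)V^{-1}$, and $\eta=O_p(\varepsilon)$ by (A.1). This gives the first claim. The second follows by the law of large numbers for $R_i^2$. Since $R_i^2$ is nondegenerate with mean one, $P(R_{(1)}^2>1+2c)\to1$ for some $c>0$. Hence $\acute\lambda_1\ge\hat\lambda_1-\operatorname{tr}(S_D)/n\ge c/n$ with probability tending to one, whereas $\lambda_1\le\omega=o(1/n)$. □

*Proof of Theorem 3.1.* Summing the bounds of Lemmas 3 and 4 over the grid gives
$$E\,1_{\mathcal E}\max_{\beta\in\mathcal B,\ \beta\ge\omega}|T_{k,r}(\beta)-c_kF_{k,r}(\beta)|\le C\{\varepsilon^{1/3}\log(e/\varepsilon)+(n^k\omega^{k-1})^{-1/2}\}=O(\delta_k^{1/4}).$$
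The result follows because $c_k>0$, $F_{k,r}$ is bounded and $F_{k,0}(1/n)=1-O(\varepsilon^2)$. □

*Proof of Corollary 3.1.* By (M-i),
$$1-\omega^2/\beta^2\le F_{2,0}(\beta)\le1-\omega^2/\beta^2+M\omega^4/(2\beta^4).$$
Eventually $\mathcal B$ has a point in $[M^{1/2}\omega,2M^{1/2}\omega]$, and there $F_{2,0}\le1-1/(8M)$. For $\beta>6M^{1/2}\omega$ we have $F_{2,0}\ge1-1/(36M)$. Now apply Theorem 3.1. □

*Proof of Theorem 4.1.* Write $g_\theta=\sum_j\theta_j\xi_j\xi_j'$, where all $\xi_j,\xi_j'$ are independent standard normal variables. Its characteristic function is $\prod_j(1+s^2\theta_j^2)^{-1/2}$. Hence $L_\theta(\beta)=E\exp(-g_\theta^2/\beta^2)$, and $F_{2,0}=L_\lambda$.

By Theorem 3.1 and Corollary 3.1, the criterion is $o_p(1)$ at $\theta=\lambda$, and therefore also at $\hat\theta$. Put $a=\lambda/\hat\beta$ and $b=\hat\theta/\hat\beta$. Every subsequence has a further subsequence along which, almost surely, $\|a\|_2\le1$ eventually and
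$$L_a(2^i)-L_b(2^i)\to0\qquad\text{for every }i=0,1,\dots. \tag{A.10}$$
We show that these deterministic conditions imply $|a-b|_\infty\to0$.

We have $L_a(1)\ge e^{-1}$ by Jensen's inequality, and $L_b(1)\le E(1+2\xi^2\|b\|_2^2)^{-1/2}$. So $\|b\|_2$ is bounded, and monotonicity gives $a_j,b_j\le Cj^{-1/2}$. Pad both sequences with zeros. The cumulant of order $2l$ of $g_a$ is $(2l-1)!\sum_ja_j^{2l}$, and its odd cumulants vanish. Thus every moment of $g_a$ and $g_b$ is bounded.

Take any subsequence along which all these moments converge, and $a\to a^*$ and $b\to b^*$ uniformly. For each $l$, expand $E\exp(-sg_a^2)$ and $E\exp(-sg_b^2)$ to order $l$ in $s$. The remainders are $O(s^{l+1})$ uniformly. Use (A.10) and let $s=4^{-i}\to0$. By induction on $l$, the limiting moments agree, and hence so do the limiting cumulants. Dominated convergence gives $\sum_j(a_j^*)^{2l}=\sum_j(b_j^*)^{2l}$ for all $l\ge2$. Letting $l\to\infty$ identifies the entries successively, so $a^*=b^*$.

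It follows that $|\hat\theta-\lambda|_\infty=o_p(\omega)$. The proof is completed by $\operatorname{tr}(S_D)=1+o_p(1)$ and $\lambda_1\le\omega$. □

*Proof of Theorem 4.2.* Let $D_j=E\det G_j$. Only permutations without fixed points contribute to the determinant. The product of the entries along a cycle of length $l$ has mean $\operatorname{tr}(\Sigma^l)$, a fact also used by Kong and Valiant [8]. Disjoint cycles give independent factors. By the exponential formula, (3) holds with $D_j$ and $\operatorname{tr}(\Sigma^j)$ in place of $\hat D_j$ and $\hat\tau_j$. Since $D_j=O(\omega^j)$, it suffices to show that $\hat D_j-D_j=o_p(\omega^j)$.

The second moment of the product along a cycle of length $l\ge2$ is the trace of the $l$th power of the integral operator with kernel $(w^Tw')^2$. By (M-i), this operator has Hilbert–Schmidt norm at most $M^{1/2}\omega^2$. Hence $E(\det G_j)^2\le C\omega^{2j}$. The Cauchy–Schwarz inequality gives
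$$|\beta^jF_{j,1}(\beta)-D_j|\le E\{|\det G_j|\,\|G_j\|_F^2\}/(2\beta^2)\le C\omega^{j+2}/\beta^2.$$
By Corollary 3.1, $\tilde\beta/\omega\to\infty$ in probability and $\tilde\beta/\omega=O_p\{\log(1/\delta_k)\}$. Also $\delta_j\le\delta_k$ eventually. Theorem 3.1 therefore gives
$$\tilde\beta^j|\hat F_{j,1}(\tilde\beta)-F_{j,1}(\tilde\beta)|=O_p\{\omega^j\delta_k^{1/4}\log^j(1/\delta_k)\}=o_p(\omega^j).$$
Together with $\operatorname{tr}(S_D)=1+o_p(1)$, these bounds prove the claim. □

*Proof of Corollary 4.1.* By (2) and Theorem 4.2, the criterion is $o_p(\lambda_1)$ at $(\lambda_1,\dots,\lambda_m)$, and hence at the minimizer. Divide by $\lambda_1$. By compactness, it suffices to show that two ordered nonnegative $m$-tuples $y,y'$ coincide if their power sums of orders $2,\dots,m+1$ agree.

This is a classical rule-of-signs argument. The function $N(x)=\#\{i:y_i>x\}-\#\{i:y_i'>x\}$ is integer valued, has compact support in $[0,\infty)$, and has total variation at most $2m$. So it changes sign at most $m-1$ times. It is orthogonal to $xp(x)$ for every polynomial $p$ of degree at most $m-1$. Choosing $p$ with the same sign changes shows that $N=0$. □

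*Proof of Theorem 5.1.* Write $N=n^2\omega=O(1)$. Let $\gamma=c/n^2$, where $c\ge N$ is bounded and will be chosen later. Let $y_1,\dots,y_n$ be i.i.d. with density $f$ and independent of $W$. Let $\mathcal S$ be the event that all their gaps are at least $\gamma$, and let $L_f$ be the Lipschitz constant of $f$. Call $(y,W)$ *good* if $\mathcal S$, $\mathcal E$ and (A.9) hold, and
$$\sum_iL_f\,(\gamma+|\log q_i|)/f(y_i)\le n^{-1/4}. \tag{A.11}$$

*Step 1: a lower bound on the law of the eigenvalues.* Fix a positive definite $W$. Let $\Lambda(t)$ be the vector of ordered log eigenvalues of $\operatorname{diag}(e^{t_j/2})W\operatorname{diag}(e^{t_j/2})$. On the open set where the eigenvalues are simple, $\Lambda$ is smooth and $\partial\Lambda_i/\partial t_j=u_{ij}^2$, where $u_i$ is the $i$th unit eigenvector. This Jacobian matrix is doubly stochastic. By Hadamard's inequality, its determinant is at most one in modulus. For a Borel set $B$ of strictly decreasing vectors, the area formula therefore gives
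$$P(\Lambda(t)\in B\mid W)\ge\int_B\ \sum_{t\in\Lambda^{-1}(\ell)}\ \prod_if(t_i)\,d\ell.$$

Suppose that $y$ is a permutation of $\ell$ and $(y,W)$ is good. Lemma 5 supplies a preimage of $\ell$, namely $t_i=z_i-\log q_i$. By (A.11), it satisfies $\prod f(t_i)\ge(1-n^{-1/4})\prod f(y_i)$. Different permutations give different preimages, because their cubes are disjoint. For singular $W$, Lemma 5 shows that no $y$ is good. Writing $y^\downarrow$ for the decreasing rearrangement, we conclude that
$$P(\Lambda(t)\in B)\ge(1-n^{-1/4})\,P\{y^\downarrow\in B,\ (y,W)\text{ is good}\}. \tag{A.12}$$

*Step 2: the probability of a good pair.* Let $\pi_j$ be the probability that $y_1,\dots,y_j$ have all gaps at least $\gamma$. Then $\pi_{j+1}\ge\pi_j(1-2j\gamma\|f\|_\infty)$. Hence, for large $n$,
$$P(\mathcal S)\ge e^{-2c\|f\|_\infty},\qquad\pi_n\ge\pi_{n-3}/2.$$
By the second inequality, the conditional density of any three coordinates given $\mathcal S$ is at most twice their unconditional density. With $s_i=\sum_{j\ne i}1/\rho_{ij}$, this gives
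$$E\Big(\sum_is_i^2\ \Big|\ \mathcal S\Big)\le C\{n^2/\gamma+n^3\log^2(1/\gamma)\}\le Cn^2/\gamma,$$
where we used $\gamma=O(n^{-2})$.

On $\mathcal E$ we have $\Gamma_{ij}^2\le4W_{ij}^2$. By (M-i), $E(1_{\mathcal E}a_i\mid y)\le C\omega^2s_i^2$ and $E(1_{\mathcal E}b_i^2\mid y)\le C\omega^4s_i^2$. Since $\omega\le\gamma$, Markov's inequality bounds the conditional probability that $\mathcal E$ holds and (A.9) fails by
$$C(\omega^2+\omega^4/\gamma^2)\,n^2/\gamma\le CN^2/c.$$

The variable $t_1$ has exponential tails, so $P(\max|y_i|>n^{1/2}\mid\mathcal S)\to0$. On $\mathcal E\cap\{\max|y_i|\le n^{1/2}\}$, the left side of (A.11) has conditional expectation at most $Cn^{3/2}(\gamma+\omega)=O(n^{-1/2})$. Thus, for a constant $C_0$,
$$P\{(y,W)\text{ is not good}\mid\mathcal S\}\le C_0N^2/c+o(1).$$

*Step 3: conclusion.* For (i), take $c=N\to0$. Then $(y,W)$ is good with probability tending to one. The law of $y^\downarrow$ corresponds to $\mathbb Q$, so (A.12) proves the claim.

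For (ii), choose a constant $c$ such that $c\ge N$ and $C_0N^2/c\le1/4$ in both models. Let $W$ and $W'$ be their Gram matrices, taken independently. By (A.12), both laws of the log eigenvalues dominate the measure
$$B\mapsto(1-n^{-1/4})\,P\{y^\downarrow\in B,\ (y,W)\text{ and }(y,W')\text{ are good}\}.$$
Its total mass is at least $\{1/2-o(1)\}e^{-2c\|f\|_\infty}$, which proves (ii). □

*Proof of Corollary 5.1.* Here (2) holds with $m=1$, and $\omega=ad^{\alpha-1}\{1+o(1)\}$. Sufficiency follows from Theorem 4.1. If $n/d^{(1-\alpha)/2}$ is bounded along a subsequence, apply Theorem 5.1(ii) there with $a=1$ and $a=2$. An estimator consistent in both models would distinguish them with error probabilities tending to zero, which is impossible. □

## References

[1] E. Bogomolny, U. Gerland, C. Schmit, Singular statistics, Phys. Rev. E 63 (2001) 036206.

[2] X. Ding, J. Xie, L. Yu, W. Zhou, Extreme eigenvalues of sample covariance matrices under generalized elliptical models with applications, arXiv:2303.03532.

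[3] E. Dobriban, Sharp detection in PCA under correlations: all eigenvalues matter, Ann. Statist. 45 (2017) 1810-1833.

[4] G.M. Graf, A. Vaghi, A remark on an estimate by Minami, arXiv:math-ph/0604033.

[5] K.P. Hadeler, Multiplikative inverse Eigenwertprobleme, Linear Algebra Appl. 2 (1969) 65-86.

[6] J. Hu, J. Xie, Y. Zhang, W. Zhou, The spurious factor dilemma: robust inference in heavy-tailed elliptical factor models, arXiv:2506.05116.

[7] S. Jung, J.S. Marron, PCA consistency in high dimension, low sample size context, Ann. Statist. 37 (2009) 4104-4130.

[8] W. Kong, G. Valiant, Spectrum estimation from samples, Ann. Statist. 45 (2017) 2218-2247.

[9] N. Minami, Local fluctuation of the spectrum of a multidimensional Anderson tight binding model, Comm. Math. Phys. 177 (1996) 709-725.

[10] Y. Nakayama, Sub-Gaussian HDLSS principal component analysis: high-probability theory and numerical evidence for NRM, CDM, and block noise reduction, arXiv:2611.29058.

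[11] A. Onatski, M.J. Moreira, M. Hallin, Asymptotic power of sphericity tests for high-dimensional data, Ann. Statist. 41 (2013) 1204-1231.

[12] N. Rosenzweig, C.E. Porter, "Repulsion of energy levels" in complex atomic spectra, Phys. Rev. 120 (1960) 1698-1714.

[13] K. Yata, M. Aoshima, Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix, J. Multivariate Anal. 101 (2010) 2060-2077.

[14] K. Yata, M. Aoshima, Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations, J. Multivariate Anal. 105 (2012) 193-215.

[15] K. Yata, M. Aoshima, PCA consistency for the power spiked model in high-dimensional settings, J. Multivariate Anal. 122 (2013) 334-354.

[16] O. Yevtushenko, V.E. Kravtsov, Virial expansion for almost diagonal random matrices, J. Phys. A 36 (2003) 8265-8289.
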